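# The memory cost of a fast Johnson–Lindenstrauss transform: a tight time–space tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a Johnson–Lindenstrauss embedding can be computed with $S$ bits of rewritable memory, when the input is read-only and the output is written to a one-way tape. For $n\ge d^{O(1)}$ points in dimension $d$ and error $\epsilon$, the time per point is
$$d\left(1+\frac1\epsilon\sqrt{\frac{\log n}{S}}+\frac{\log n}{\epsilon S}\right)$$
up to factors polylogarithmic in $d$. The lower bound is unconditional. It holds for every randomized algorithm and every embedding, linear or not, into at most $d/\log^6d$ dimensions. Up to powers of $\log n$, it also holds for algorithms that see the whole point set before embedding it. In particular, near-linear time requires $\tilde\Theta(\epsilon^{-2}\log n)$ bits of rewritable memory, and the Kane–Nelson transform is essentially the fastest embedding in logarithmic space.

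## 1 Introduction

By the Johnson–Lindenstrauss (JL) lemma [11], any $n$ points of $\mathbb R^d$ can be mapped into $k=O(\epsilon^{-2}\log n)$ dimensions with all distances preserved to within a factor $1\pm\epsilon$. The best possible dimension is now understood [14, 7]. Much less is known about the resources needed to compute such a map. Two families of algorithms improve on the $O(dk)$ cost of a dense matrix.

The first family uses sparse matrices. The matrix of Kane and Nelson [12] has $O(\epsilon^{-1}\log n)$ nonzero entries per column. Evaluated row by row, it takes time $O(d\epsilon^{-1}\log n)$ and a constant number of registers.

The second family, introduced by Ailon and Chazelle [2], uses fast orthogonal transforms. Jain, Pillai and Smith [9] built such a transform from the Kac walk, a product of random plane rotations. It runs in time $O(d\log n)$ or better, which removes the factor $1/\epsilon$ from the Kane–Nelson bound, and it has constant memory overhead. Their later work with Sah and Sawhney [8] reaches dimension $\epsilon^{-2}\log n\cdot\log^{O(1)}d$ in time $O(d\log d)$ for all $n$ and $\epsilon$, again with constant overhead. See also [19].

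These memory-optimal transforms overwrite the $d$ cells that hold the input. One would like to know whether that is necessary. Can an embedding be as fast as the second family while using as little rewritable memory as the first? If not, what is the best that can be done in between?

Existing lower bounds do not answer this. Nelson and Nguyễn [17] and Høgsgaard et al. [6] bound the sparsity of JL matrices, but a dense matrix may still have a fast algorithm. Larsen, Nelson and Nguyễn [15] bound the update time of nonadaptive streaming algorithms. Time–space tradeoffs for general algorithms, following Borodin and Cook [4], are known for the Fourier transform [22], for exact matrix–vector products [1] and for universal hashing [16]. Those proofs need every large set of outputs to be unpredictable until much of the input has been read. Sparse JL matrices lack this property. Moreover, an embedding algorithm chooses which function to compute, and that function need not be linear.

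Theorems 1.2–1.4 give the full tradeoff. To our knowledge, they contain the first superlinear lower bounds for JL embeddings that apply to arbitrary algorithms with bounded memory.

### 1.1 Programs with bounded memory

**Definition 1.1.** A *program with space $S$* and $k$ outputs has a set of at most $2^S$ states, one of which is initial. For each $i\in[k]$ and each state $s$, it has a decision tree that adaptively reads entries of the input and ends in a new state. It runs as follows. For $i=1,\dots,k$, it executes the tree for $i$ and the current state, and then writes a real number determined by $i$ and the new state.

The *time* $T$ of the program is the largest total number of reads on any input. A *randomized* program is a distribution over programs. In a program *with advice*, the initial state may be an arbitrary function of the input.

Any RAM algorithm with read-only input, $S$ bits of rewritable memory and a one-way output tape gives such a program: record the memory each time an output word is written. Random bits, precomputed tables and arithmetic are all free. As in [9], the description of the embedding is not charged to memory.

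Inputs come from the grid $\mathcal G=\{-d^9,\dots,d^9\}^d$, so a coordinate fits in a word of $O(\log d)$ bits. We call $f$ an *$\epsilon$-embedding* of $X$ if
$$(1-\epsilon)\|x-x'\|_2\le\|f(x)-f(x')\|_2\le(1+\epsilon)\|x-x'\|_2\qquad\text{for all }x,x'\in X.$$

### 1.2 Algorithm and main results

Set
$$\tau:=1+\frac1\epsilon\sqrt{\frac{\log n}{S}}+\frac{\log n}{\epsilon S}.$$

The algorithm is the code construction of Kane and Nelson [12], with coordinates replaced by chunks of $m$ coordinates and random signs replaced by random orthogonal matrices. Its parameters are chosen in Section 4.3.

**Algorithm 1:** JL with $O(m)$ registers

```plaintext
# x is split into chunks x^1, x^2, ... of length m.
# h_1, ..., h_b map chunks to [q]. Each U_{i,c} is an m x m orthogonal matrix.
for i in [b] and β in [q] do
    y := 0 in R^m
    for each chunk c with h_i(c) = β do
        copy x^c to a buffer, apply U_{i,c} in place, add the result to y
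    write y / sqrt(b)
```

In the following theorems, $C$ is a sufficiently large absolute constant, $d\ge C$, $S\ge1$, $\epsilon\in(0,1/C)$, and $\epsilon^{-2}\log n\le d$.

**Theorem 1.2.** *Let $n\ge d^{60}$ and $k\le d/\log^6d$. Suppose that a randomized program with space $S$ and time $T$ computes a map $f:\mathcal G\to\mathbb R^k$. Suppose that for every $X\subset\mathcal G$ with $|X|\le n$, the map $f$ is an $\epsilon$-embedding of $X$ with probability at least $2/3$. Then*
$$T\ge\frac{d\,\tau}{C\log^8d}.$$

The next theorem allows the embedding to depend on the data.

**Theorem 1.3.** *Let $n\ge d^9$, $k\le d/\log^6d$ and $\epsilon\sqrt S\le\log^{-3}d$. Suppose that a randomized program with space $S$ and time $T$ is given a list of $n$ points of $\{-1,0,1\}^d$ and writes their images in $\mathbb R^k$, one point after another. Suppose that for every list the result is an $\epsilon$-embedding with probability at least $2/3$. Then*
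$$T\ge\frac{nd}{C\,\epsilon\sqrt S\,\log^8d}.$$

**Theorem 1.4.** *Let $n\ge d$ and $S\ge C\log d$. Algorithm 1 can be run on a word RAM with $S$ bits of rewritable memory, so that it is an $\epsilon$-embedding of any fixed set of $n$ points of $\mathcal G$ with probability at least $2/3$, with either of the following guarantees.*

1. *The dimension is $\epsilon^{-2}\log n\cdot\log^{O(1)}d$, and the time per point is $d\tau\log^{O(1)}d$.*
2. *The dimension is $O(\epsilon^{-2}\log n)$, the number of reads per point is $d\tau\log^{O(1)}d$, and the time per point is $d\tau\log n\cdot\log^{O(1)}d$.*

**Remark 1.5.**

- Time $d\log^{O(1)}d$ is attainable exactly when $S\ge\epsilon^{-2}\log n$, up to polylogarithmic factors.
- For $S=\log^{O(1)}d$, the lower bound is $d\epsilon^{-1}\log n/\log^{O(1)}d$, which matches [12]. So the factor $1/\epsilon$ saved in [9] cannot be saved without rewritable storage.
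- For constant $\epsilon$ and $\log n=d^{0.99}$, the in-place algorithm of [8] takes time $O(d\log d)$. With read-only input and polylogarithmic space, every algorithm takes time $d^{1.99-o(1)}$.
- Theorem 1.3 is tight up to powers of $\log n$, by Theorem 1.4(2). Its condition on $\epsilon\sqrt S$ excludes only cases in which the bound would be smaller than the input size.
- The proofs use that outputs are written in an order independent of the input. We have not optimized the logarithmic factors or the exponents $60$ and $9$.

### 1.3 Notation and organization

We write $x[j]$ for a coordinate of $x$, and $x_J$ for $x$ with the coordinates outside $J$ set to zero. The columns of a matrix $A$ are $a_1,\dots,a_d$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm, and $P_V$ is the orthogonal projection onto a subspace $V$. For $R\subseteq[k]$ we regard $\mathbb R^R$ as a subspace of $\mathbb R^k$. Logarithms are to base $2$, and $L:=\lceil\log d\rceil+1$. Implied constants are absolute, and $d$ is always sufficiently large.

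Section 2 contains two preliminary estimates. Section 3 proves the main technical result, Proposition 3.2: multiplying by a matrix with nearly orthogonal columns is slow in small space, even approximately and on a random input. Sections 4.1 and 4.2 show that every embedding is close to such a matrix, and deduce Theorems 1.2 and 1.3. Section 4.3 analyzes Algorithm 1, using a lemma whose proof from known results is in Appendix A.

## 2 Preliminaries

### 2.1 A concentration inequality with advice

A *standard input* is a random vector $x\in\mathbb R^d$ with $x[j]=Q^{-1/2}\sum_{q\le Q}\xi_{j,q}$, where $1\le Q\le d^8$ and the $\xi_{j,q}$ are independent uniform signs. Its coordinates are independent, have variance one, and satisfy $|x[j]|\le d^4$ and $\mathbb Ee^{\lambda x[j]}\le e^{\lambda^2/2}$.

A *betting strategy* reveals coordinates of $x$ one at a time, without repetition. Before each step, it uses the values revealed so far to choose the next index $j$ and a real stake $c[j]$. Coordinates that are never revealed have stake zero. The next lemma is a form of the usual maximal inequality for sub-gaussian martingales.

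**Lemma 2.1.** *Let $x$ be a standard input. Fix at most $e^h$ betting strategies, and select one of them as an arbitrary function of $x$. Then the stakes $c$ of the selected strategy satisfy*
$$\mathbb E\langle c,x\rangle\le\sqrt{2h\,\mathbb E\|c\|^2}.$$

*Proof.* For each fixed strategy and each $\lambda>0$, conditioning step by step gives $\mathbb E\exp(\lambda\langle c,x\rangle-\lambda^2\|c\|^2/2)\le1$. Summing over the strategies, the same expectation is at most $e^h$ for the selected one. Jensen's inequality gives $\mathbb E\langle c,x\rangle\le h/\lambda+\lambda\,\mathbb E\|c\|^2/2$. Now optimize over $\lambda$. $\square$

### 2.2 Matrices with nearly orthogonal columns

**Definition 2.2.** Let $t\ge2$ be an integer and let $\delta\in(0,1]$. A matrix $A\in\mathbb R^{k\times d}$ is *$(t,\delta)$-admissible* if every column is zero or a unit vector, at least $d/2$ columns are nonzero, and $\|Av\|^2\le(1+\delta)\|v\|^2$ for every $v$ with at most $t$ nonzero entries. We write
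$$\varphi(D):=\delta\min\left\{D/t,\ \sqrt{D/t}\right\}.$$

The function $\varphi$ is increasing, and $\varphi(\lambda D)\le\lambda\varphi(D)$ for $\lambda\ge1$. The definition asks only for the upper half of the restricted isometry property, because that is the half which survives averaging a nonlinear map.

**Lemma 2.3.** *Let $A$ be $(t,\delta)$-admissible, let $J\subseteq[d]$, and let $V\subseteq\mathbb R^k$ have dimension at most $D$. Then*
$$\sum_{j\in J}\|P_Va_j\|^2\le5D+2\varphi(D)|J|.$$

*Proof.* Discard the zero columns from $J$ and put $m=|J|$. Write the Gram matrix of the remaining columns as $I+E$. Then $E$ has zero diagonal and $E\succeq-I$. The left side is at most the sum of the $D$ largest eigenvalues of $I+E$, and hence at most
$$D+\min\left\{D\lambda_{\max}(E),\ \sqrt D\,\|E\|_F\right\}.\tag{1}$$
If $m\le t$, then $\lambda_{\max}(E)\le\delta\le1$ and we are done.

Let $m>t$. Choose a uniformly random $t$-element subset $K\subset J$, and let $E_K$ be the corresponding principal submatrix. Let $p_i$ be the probability that $K$ contains $i$ given elements. Averaging the inequality $E_K\preceq\delta I_K$ gives $p_2E\preceq\delta p_1I$, so
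$$\lambda_{\max}(E)\le\delta\,\frac{m-1}{t-1}\le\frac{2\delta m}{t}.\tag{2}$$
If $m\le2t/\delta$, this bounds (1) by $5D$.

Let $m>2t/\delta$. Every eigenvalue $\lambda$ of $E_K$ satisfies $(\delta-\lambda)(\delta+\lambda)^2\ge0$. Summing over the eigenvalues and using $\operatorname{tr}E_K=0$ gives
$$\delta\operatorname{tr}E_K^2+\operatorname{tr}E_K^3\le\delta^3t.$$
Since $E$ has zero diagonal, $\mathbb E\operatorname{tr}E_K^i=p_i\operatorname{tr}E^i$ for $i=2,3$. Since $E\succeq-I$, we have $\operatorname{tr}E^3\ge-\operatorname{tr}E^2$. Also $p_3/p_2\le t/m\le\delta/2$. Taking expectations therefore gives $\frac12\delta p_2\|E\|_F^2\le\delta^3t$, and so
$$\|E\|_F\le2\delta m/\sqrt t.\tag{3}$$
Substitute (2) and (3) into (1). $\square$

## 3 Approximating a linear map in small space

The method of Borodin and Cook cuts the output into intervals, and shows that the memory at the start of an interval cannot predict it. For a general admissible matrix, no single interval length need work, since different parts of the matrix may be redundant at different scales. We therefore split $\mathbb R^k$ into orthogonal pieces and treat each piece at its own scale. The construction resembles the multilevel bases of Tausch and White [21], with singular vectors in place of polynomial moments.

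**Lemma 3.1.** *Let $A\in\mathbb R^{k\times d}$ with $k\le d$, and let $r\ge1$ be an integer. There are a family $\mathcal R$ of at most $2k/r$ intervals of $[k]$, each longer than $r$, and an orthogonal decomposition*
$$\mathbb R^k=U\oplus\bigoplus_{R\in\mathcal R}W_R$$
*with the following properties.*

1. *Each $i\in[k]$ lies in at most $L$ intervals of $\mathcal R$.*
2. *$\dim U\le r$, $W_R\subseteq\mathbb R^R$, and $\dim W_R\le2rL$.*
3. *$\sum_{R\in\mathcal R}\|P_{W_R}A\|^2\le L\|A\|_F^2/r$.*

*Proof.* Starting from $[k]$, split every interval longer than $r$ into two halves, as evenly as possible. This gives a binary tree with at most $L$ levels. Let $\mathcal R$ be its set of internal nodes. If $\mathcal R$ is nonempty, every leaf has length at least $r/2$, so $|\mathcal R|\le2k/r$.

Let $A_R$ be the submatrix of rows in $R$. If $R$ is a leaf, let $V_R=\mathbb R^R$. Otherwise, let $V_R\subseteq\mathbb R^R$ be spanned by eigenvectors for the $r$ largest eigenvalues of $A_RA_R^{\mathsf T}$. Going down the tree, define
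$$U_{[k]}=V_{[k]},\qquad U_R=V_R+P_{\mathbb R^R}U_{\mathrm{parent}(R)}.$$
Then $\dim U_R\le rL$. If $R$ has children $R'$ and $R''$, then $U_R\subseteq U_{R'}\oplus U_{R''}$. Let $W_R$ be the orthogonal complement of $U_R$ in this sum, and let $U=U_{[k]}$.

Induction from the leaves shows that $\mathbb R^R$ is the orthogonal sum of $U_R$ and the spaces $W_{R_0}$ with $R_0\in\mathcal R$ and $R_0\subseteq R$. This gives the decomposition and the first two properties. Since $W_R\perp V_R$,
$$\|P_{W_R}A\|^2\le\lambda_{r+1}(A_RA_R^{\mathsf T})\le\|A_R\|_F^2/r.$$
Summing over $R$ gives the third. $\square$

### 3.1 The number of reads

The next proof has two steps. First, the state cannot carry much of the component of $Ax$ in $W_R$, so this component must come from coordinates read while the outputs in $R$ are being written. Second, $W_R$ has low dimension, so by Lemma 2.3 each such read contributes little.

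**Proposition 3.2.** *Let $A\in\mathbb R^{k\times d}$ be $(t,\delta)$-admissible, with $k\le2d/\log^6d$, and let $S\ge1$ satisfy $\varphi(S)\le\log^{-2}d$. Let $x$ be a standard input. Suppose that a program with advice, space $S$ and time $T$ computes a map $f$ with*
$$\mathbb E\|f(x)-Ax\|^2\le d/32.$$
*Then $T=\Omega\big(d/(L^7\varphi(S))\big)$.*

*Proof.* Apply Lemma 3.1 with $r=\lceil64SL\rceil$, and put $D=2rL$.

For $R\in\mathcal R$, call the execution of the trees with indices in $R$ the *window* of $R$. Let $s_R$ be the state at the start of the window, and let $H_R$ be the set of coordinates read during it. For every input,
$$\sum_R|H_R|\le LT.\tag{4}$$
Define
$$B_R=P_{W_R}A,\qquad z_R=B_Rx,\qquad u_R=B_Rx_{H_R},\qquad v_R=z_R-u_R,\qquad g_R=P_{W_R}f(x).$$
Since $W_R\subseteq\mathbb R^R$, the vectors $g_R$ and $u_R$ are determined by $s_R$ and the values read in the window.

By Lemma 2.3,
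$$\|P_UA\|_F^2\le5k+2\varphi(r)d\le d/4,$$
where we used $\varphi(r)=O(L\varphi(S))=O(1/L)$. Hence
$$Z:=\sum_R\mathbb E\|z_R\|^2=\|A\|_F^2-\|P_UA\|_F^2\ge d/4.\tag{5}$$
In particular $\mathcal R$ is nonempty, so $r<k\le d$.

*Step 1: unread coordinates contribute little.* Fix $R$ and put $w_R=g_R-u_R$. For each state, consider the following betting strategy. It simulates the window from that state, with stake zero on every coordinate read. It then knows $w_R$, and it stakes $(B_R^{\mathsf T}w_R)[j]$ on each remaining coordinate $j$. Selecting the strategy for $s_R$ and applying Lemma 2.1 gives
$$\mathbb E\langle w_R,v_R\rangle\le\sqrt{2S}\,\|B_R\|\,\big(\mathbb E\|w_R\|^2\big)^{1/2}.$$
Since $z_R-g_R=v_R-w_R$, it follows that
$$\mathbb E\|z_R-g_R\|^2=\mathbb E\|v_R\|^2-2\,\mathbb E\langle w_R,v_R\rangle+\mathbb E\|w_R\|^2\ge\mathbb E\|v_R\|^2-2S\|B_R\|^2.$$
Sum over $R$. By the orthogonality of the spaces $W_R$, Lemma 3.1(3) and (5),
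$$\sum_R\mathbb E\|v_R\|^2\le\mathbb E\|f(x)-Ax\|^2+\frac{2SLd}{r}\le\frac d{16}\le\frac Z4.$$
The Cauchy–Schwarz inequality now gives
$$\sum_R\mathbb E\langle z_R,u_R\rangle=Z-\sum_R\mathbb E\langle z_R,v_R\rangle\ge\frac Z2\ge\frac d8.\tag{6}$$

*Step 2: each read contributes little.* Both $z_R$ and $u_R$ have norm at most $\|x\|_1\le d^5$. Fix a $d^{-7}$-net of the ball of radius $d^5$ in $W_R$, with at most $(3d^{12})^D$ points. Let $\tilde z_R$ be the net point nearest to $z_R$.

For each state and each net point $\tilde z$, consider the strategy that simulates the window from that state and stakes $\langle\tilde z,a_j\rangle$ on coordinate $j$ when it is first read. There are at most $e^h$ such strategies, where $h=O(DL)$. The strategy for $(s_R,\tilde z_R)$ has
$$\langle c,x\rangle=\langle\tilde z_R,Ax_{H_R}\rangle=\langle\tilde z_R,u_R\rangle.$$
Apply Lemma 2.1, and then replace $\tilde z_R$ by $z_R$ on both sides. Since $\sqrt{2h}\le d$, we obtain
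$$\mathbb E\langle z_R,u_R\rangle\le2d^{-2}+\Big(2h\,\mathbb E\sum_{j\in H_R}\langle z_R,a_j\rangle^2\Big)^{1/2}.\tag{7}$$

Let $Y$ be the maximum of $\langle x,B_R^{\mathsf T}a_j\rangle^2/\|B_R^{\mathsf T}a_j\|^2$ over all pairs $(R,j)$ with nonzero denominator. This is a maximum of at most $d^2$ squares of normalized sub-gaussian variables, so $\mathbb EY=O(L)$. We also have $\|B_R^{\mathsf T}a_j\|\le\|B_R\|\,\|P_{W_R}a_j\|$. Lemma 2.3 therefore gives, for every input,
$$\sum_{j\in H_R}\langle z_R,a_j\rangle^2\le Y\,\|B_R\|^2\big(5D+2\varphi(D)|H_R|\big).$$
Substitute this into (7) and sum over $R$. Using Cauchy–Schwarz, (4) and Lemma 3.1,
$$\sum_R\mathbb E\langle z_R,u_R\rangle\le1+\left(2h\cdot\frac{Ld}{r}\cdot\mathbb EY\cdot\Big(\frac{10Dk}{r}+2\varphi(D)LT\Big)\right)^{1/2}=1+O\Big(\sqrt{L^5d\,\big(k+\varphi(D)T\big)}\Big).$$

Comparing with (6) gives $k+\varphi(D)T=\Omega(d/L^5)$. The term $k$ is $O(d/L^6)$, and $\varphi(D)=O(L^2\varphi(S))$. The proposition follows. $\square$

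## 4 Proofs of the main theorems

### 4.1 Oblivious embeddings: proof of Theorem 1.2

The principle that near-isometries are close to affine maps goes back to John [10]. We use a version that follows from near-equality in the Poincaré inequality on the cube.

Put $Q=d^8$ and $t=\lfloor\log n/(30\log d)\rfloor\ge2$. Let $x$ be a standard input with this $Q$, let $y=\sqrt Q\,x\in\mathbb Z^d$, and let $y'$ be an independent copy of $y$. Let $\mathcal V$ be the set of integer vectors with at most $t$ nonzero entries, each of absolute value at most $d$. Then $|\mathcal V|\le d^{3t}\le n^{1/10}$.

*Fixing the map.* Call $(y,y')$ *good* if $f$ is an $\epsilon$-embedding of $\{0,y'\}\cup(y+2\mathcal V)$. The union of $d^{25}$ independent such sets lies in $\mathcal G$ and has at most $n$ points. So some deterministic program in the distribution satisfies $\Pr(\text{good})^{d^{25}}\ge2/3$, and hence
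$$\Pr(\text{not good})\le d^{-25}.$$
Fix this program. If $(y,y')$ is good, then $f(y+2e_j)\ne f(y)$ for every $j$. The run on $y$ must therefore read every coordinate, so
$$T\ge d.\tag{8}$$

Subtract $f(0)$ from $f$, and truncate each output to $[-d^9,d^9]$. This changes neither the time nor the space, and the truncation has no effect on good sets. Now $\|f\|^2\le d^{19}$ everywhere. Thus pairs that are not good contribute $O(d^{-6})$ to each second moment below, and $O(d^{-15})$ to each first moment.

*The linear part.* Regard $F=f(y)$ as a function of the $dQ$ signs $\xi_{j,q}$, with Fourier coefficients $\hat F(I)\in\mathbb R^k$. Let $\partial_{j,q}F$ be half the difference between its values at $\xi_{j,q}=1$ and $\xi_{j,q}=-1$. By symmetry, $a_j:=\mathbb E\,\partial_{j,q}F$ does not depend on $q$. So the degree-one part of $F$ is $Ay$. We have
$$\sum_I|I|\,\|\hat F(I)\|^2=\sum_{j,q}\mathbb E\|\partial_{j,q}F\|^2\le\big((1+\epsilon)^2+O(d^{-6})\big)dQ,$$
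$$\sum_{I\ne\emptyset}\|\hat F(I)\|^2=\tfrac12\,\mathbb E\|f(y)-f(y')\|^2\ge(1-\epsilon)^2dQ-O(d^{-6}).$$
The difference of the left sides is at least the Fourier weight above degree one. Since $\epsilon\ge d^{-1/2}$, we conclude that
$$\mathbb E\|F-\mathbb EF-Ay\|^2\le5\epsilon dQ,\qquad\|A\|_F^2\ge(1-7\epsilon)d,\qquad\|a_j\|^2\le1+3\epsilon.\tag{9}$$

*The action on sparse vectors.* Put $\Delta_j(p)=\frac12\big(f(p+2e_j)-f(p)\big)$. Then $a_j=\mathbb E\Delta_j(y^-)$, where $y^-$ is obtained from $y$ by setting $\xi_{j,1}=-1$.

Suppose that $w$ and $w+e_j$ lie in $\mathcal V$. Shifting one coordinate of $y$ by $2$, or fixing one sign, changes its law by at most $Q^{-1/2}$ in total variation. So the laws of $y+2w$ and $y^-$ are within $(\|w\|_1+1)Q^{-1/2}=O(d^{-2})$ of each other. On the good event, $\Delta_j$ has norm at most $2$ at both points. Replace $\Delta_j$ by zero wherever its norm exceeds $2$, which changes both expectations by $O(d^{-15})$. We get
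$$\|\mathbb E\Delta_j(y+2w)-a_j\|=O(d^{-2}).$$

Every $v\in\mathcal V$ is joined to $0$ by a lattice path in $\mathcal V$ with at most $d^2$ steps. Summing along the path gives
$$\|Av\|\le\tfrac12\big\|\mathbb E[f(y+2v)-f(y)]\big\|+O(1)\le(1+\epsilon)\|v\|+O(1).$$
Let $u$ be a unit vector with at most $t$ nonzero entries. Round the entries of $du$ toward zero to get $v\in\mathcal V$. Then $\|v\|\le d$ and $\|A(du-v)\|\le2t$. Since $t\le\epsilon^2d$,
$$\|Au\|\le1+\epsilon+O(t/d)\le1+2\epsilon.\tag{10}$$

*Conclusion.* By (9), the numbers $1+3\epsilon-\|a_j\|^2$ are nonnegative and sum to at most $10\epsilon d$. So all but $d/200$ columns satisfy $\|a_j\|^2\ge1-2000\epsilon$. Form $\tilde A$ by normalizing these columns and setting the others to zero. For small $\epsilon$, (10) shows that $\tilde A$ is $(t,3000\epsilon)$-admissible, and $\|A-\tilde A\|_F^2\le d/100$. By (9) and the orthogonality of Fourier levels,
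$$\mathbb E\big\|Q^{-1/2}(F-\mathbb EF)-\tilde Ax\big\|^2\le5\epsilon d+d/100\le d/32.$$

If $\varphi(S)\le\log^{-2}d$, apply Proposition 3.2 to the shifted and rescaled program. Otherwise use (8). In both cases
$$T=\Omega\big(d\,(1+1/\varphi(S))/L^7\big).$$
Since $t=\Omega(\log n/L)$, we have $1+1/\varphi(S)=\Omega(\tau/L)$. $\square$

### 4.2 Data-dependent embeddings: proof of Theorem 1.3

There are two new difficulties. A short list of points must force the embedding to be nearly linear, and the resulting matrix may depend on the input. For the first, we use the intermediate stages of a network of plane rotations as the list. For the second, we use so many independent copies that one matrix cannot be tailored to most of them.

By leaving at most half of the coordinates equal to zero, we may assume that $d=2^\ell$ and $k\le2d/\log^6d$. Let
$$H_i=I_{d/2^i}\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes i},\qquad0\le i\le\ell.$$
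Then $H_i=\sqrt2\,H_{i-1}O_i$, where $O_i$ is orthogonal and has two nonzero entries $\pm1/\sqrt2$ in each column.

Put $G=\lfloor(n-d-1)/(d\ell)\rfloor\ge d^7$, and let $D_1,\dots,D_G$ be independent diagonal matrices of uniform signs. The list begins with $0,e_1,\dots,e_d$. For each $g\in[G]$, it continues with the columns of $D_gH_1,\dots,D_gH_\ell$, which we call *group $g$*. It is padded with zero vectors to length $n$. We call the $Gd$ columns of the matrices $D_gH_\ell$ the *dense points*. Each dense point is uniform on $\{-1,1\}^d$ and determines its group.

*The embedding is nearly linear on dense points.* Suppose the output is an $\epsilon$-embedding. Let $o$ be the image of the first point, and let $f(p)$ be the image of the list entry $p$ minus $o$. By polarization,
$$|\langle f(p),f(p')\rangle-\langle p,p'\rangle|\le5\epsilon\big(\|p\|^2+\|p'\|^2\big).\tag{11}$$
Let $A_0$ have columns $f(e_j)$, and let $A$ be $A_0$ with its columns normalized. By (11), $A$ is $(2,O(\epsilon))$-admissible.

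Fix $g$. Let $F_0=A_0D_g$, and for $i\ge1$ let $F_i$ be the matrix obtained by applying $f$ to the columns of $D_gH_i$. Each such column is a signed sum of two list entries from the previous level. Expanding the square and using (11), each column of $F_i-\sqrt2F_{i-1}O_i$ has squared norm $O(\epsilon2^i)$. Thus
$$\big\|2^{-i/2}F_i-2^{-(i-1)/2}F_{i-1}O_i\big\|_F=O(\sqrt{\epsilon d}).$$
The $O_i$ are orthogonal and $\|A-A_0\|_F\le\epsilon\sqrt d$, so the triangle inequality gives
$$\|F_\ell-AD_gH_\ell\|_F^2=O(\ell^2\epsilon d^2).$$

Call a dense point $p$ *accurate* if $\|f(p)-Ap\|^2\le d/64$. Fix the constant $\eta=1/(36\cdot64^2)$. By Markov's inequality, the fraction of inaccurate dense points is $O(\ell^2\epsilon)=O(1/\log d)\le\eta$.

*Fixing the matrix.* Fix a deterministic program that succeeds on the random list with probability at least $2/3$. Since $S\le\epsilon^{-2}\le d$, its first $(d+1)k$ outputs take at most $2^{Sk(d+1)}\le2^{d^3}$ values. So there is a fixed pair $(o,A)$ for which the event
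$$\mathcal E=\{\text{the program succeeds and produces this }o\text{ and this }A\}$$
has probability at least $2^{-d^3-1}$.

Put $T_1=T/(\eta Gd)$. Suppose for a contradiction that
$$T_1<\frac{c\,d}{L^7\epsilon\sqrt S},\tag{12}$$
where $c>0$ is a small absolute constant. In particular, $T_1\le d^2$. In any run, at most an $\eta$ fraction of the dense points take more than $T_1$ reads to write.

Independently of the signs, select $M=d^4$ distinct groups uniformly at random, and one uniformly random dense point in each. Call a selected point $p$ *served* if there is a state from which the $k$ trees responsible for $p$

- make at most $T_1$ reads,
- read no entry of another selected group, and
- write a vector within distance $\sqrt d/8$ of $o+Ap$.

Fix signs in $\mathcal E$. A selected point is served by the state that occurs in the actual run, unless it is inaccurate, takes more than $T_1$ reads, or reads from another selected group. Over the selection, this has probability at most $2\eta+T_1M/G\le3\eta$. So with probability at least $1/2$, at most $6\eta M$ selected points are unserved.

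By averaging, we can fix the selection and the signs of all unselected groups so that
$$\Pr(\text{at most }6\eta M\text{ selected points are unserved})\ge2^{-d^3-2}.\tag{13}$$
Whether a selected point is served now depends only on the signs of its own group. These $M$ events are therefore independent.

*Conclusion.* Fix a selected point $p$, which is a standard input with $Q=1$. Define a program with advice on input $p$ as follows. If $p$ is served, the program starts from a state that serves it, and subtracts $o$ from the output. Otherwise it starts from an extra state, reads nothing and writes zeros. Every list entry that it reads is a constant or, up to a known sign, a coordinate of $p$. So it has space $S+1$ and time at most $T_1$.

Here $\varphi(S+1)=O(\epsilon\sqrt S)\le\log^{-2}d$. If $c$ is small enough, (12) and Proposition 3.2 show that this program has mean squared error greater than $d/32$. Since $\mathbb E\|Ap\|^4\le3d^2$, Cauchy–Schwarz gives
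$$\frac d{32}<\frac d{64}+\sqrt3\,d\,\Pr(p\text{ is unserved})^{1/2}.$$
Thus each selected point is unserved with probability at least $12\eta$. By Hoeffding's inequality, the probability in (13) is at most $\exp(-72\eta^2d^4)$. This is a contradiction for large $d$.

So (12) is false. Since $Gd\ge n/(2\ell)$, we obtain
$$T=\eta GdT_1=\Omega\big(nd/(L^8\epsilon\sqrt S)\big).\qquad\square$$

### 4.3 The matching algorithm: proof of Theorem 1.4

For $\kappa\ge1$, call a random orthogonal $m\times m$ matrix $U$ *$\kappa$-mixing* if
$$\mathbb E\exp\langle Uu,v\rangle\le\exp\big(\kappa\|u\|^2\|v\|^2/(2m)\big)\qquad\text{for all }u,v\in\mathbb R^m.$$
A Haar matrix is $1$-mixing, because the moments of a coordinate of a uniform unit vector are at most those of $N(0,1/m)$.

**Lemma 4.1.** *For every power of two $m\ge2$, there is an $O(\log^4m)$-mixing matrix that can be applied in place in time $O(m\log m)$.*

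*Parameters.* Let the $U_{i,c}$ be independent and $\kappa$-mixing, where $\kappa=1$ or $\kappa=\Theta(\log^4d)$. Set $K=C_1\kappa^2\epsilon^{-2}\log n$ and $r_0=\lceil7\log d\rceil$, with $C_1$ a large constant. Let $m$ be the largest power of two not exceeding $\min\{S/(C_1\log d),\,K/r_0\}$, so that $m\ge2$. Put
$$q=\Big\lfloor\min\big\{1/\epsilon,\ \sqrt{K/(mr_0)}\big\}\Big\rfloor,\qquad r=\Big\lceil\frac K{q^2m}\Big\rceil\ge r_0,\qquad b=qr.$$
The output dimension $k=bqm$ lies in $[K,2K]$, and
$$b\le\frac{2K}{qm}\le4\max\Big\{\frac{\epsilon K}m,\ \sqrt{\frac{Kr_0}m}\Big\}\le\tau\log^{O(1)}d.$$

Pad the last chunk with zeros. Fix $h_1,\dots,h_b$ so that any two chunks collide under at most $2r$ of these maps. Random maps have this property with positive probability, since a given pair violates it with probability at most $e^{-r/3}<d^{-2}$.

*Distortion.* Let $\Psi$ be the linear map computed by Algorithm 1, let $\|x\|=1$, and put $Z=\|\Psi x\|^2-1$. Let $I$ be a uniformly random set of chunks. Among the chunks with $h_i(c)=\beta$, let $Y_{i\beta}$ be the sum of $U_{i,c}x^c$ over $c\in I$, and let $Y'_{i\beta}$ be the sum over $c\notin I$. Let $\alpha_{i\beta}$ and $\alpha'_{i\beta}$ be the corresponding sums of $\|x^c\|^2$. Then
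$$Z=\frac4b\,\mathbb E_I\sum_{i,\beta}\langle Y_{i\beta},Y'_{i\beta}\rangle,\qquad\alpha_{i\beta}\alpha'_{i\beta}\le\frac14,\qquad\sum_{i,\beta}\alpha_{i\beta}\alpha'_{i\beta}\le\frac r2.$$

Given $I$, all these vectors are independent. The moment generating function of $Y_{i\beta}$ is at most that of $N(0,\kappa\alpha_{i\beta}I_m/m)$, and similarly for $Y'_{i\beta}$. Replacing the two vectors by Gaussians one at a time gives, for $|\theta|\le m/\kappa$,
$$\mathbb Ee^{\theta\langle Y_{i\beta},Y'_{i\beta}\rangle}\le\big(1-\theta^2\kappa^2\alpha_{i\beta}\alpha'_{i\beta}/m^2\big)^{-m/2}\le\exp\big(\theta^2\kappa^2\alpha_{i\beta}\alpha'_{i\beta}/m\big).$$
Take $\theta=4\lambda/b$ and apply Jensen's inequality. This gives $\mathbb Ee^{\lambda Z}\le\exp(8\lambda^2\kappa^2/k)$ for $|\lambda|\le k/(4q\kappa)$. Since $q\le1/\epsilon$, we may take $\lambda=\pm\epsilon k/(16\kappa^2)$, and so
$$\Pr(|Z|>\epsilon)\le2\exp\big(-\epsilon^2k/(32\kappa^2)\big)\le n^{-3}.\tag{14}$$
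A union bound over pairs of points gives the embedding property.

*Resources.* The algorithm makes $db$ reads and uses $2m+O(1)$ registers. The lists $h_i^{-1}(\beta)$ and the descriptions of the $U_{i,c}$ are read-only. Arithmetic with $O(\log d)$ bits computes each output to within $d^{-2}$. Distinct grid points are at distance at least $1$, so rounding adds at most $\epsilon$ to the distortion. With the matrices of Lemma 4.1, and after rescaling $\epsilon$, this proves the first assertion.

For the second assertion, take $\kappa=1$. Let each $U_{i,c}$ consist of $N$ steps of the Kac walk followed by independent random signs. We use the coupling of Pillai and Smith ([18, Lemma 3.3], restated as [9, Lemma 3.2]). It says that the image $X$ of a fixed unit vector after $N$ steps can be coupled to a uniform unit vector $Y$ so that
$$\mathbb E\sum_j\big(X[j]^2-Y[j]^2\big)^2\le2e^{-N/(2m)}.$$

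Attach the same random signs to the absolute values of the coordinates of $X$ and $Y$. Since $(|a|-|a'|)^2\le|a^2-a'^2|$, the resulting vectors have mean squared distance at most $\sqrt{2m}\,e^{-N/(4m)}$. This is at most $n^{-20}$ for a suitable $N=O(m\log n)$.

For fixed $x$, each $U_{i,c}$ acts on a single vector. So $\Psi x$ can be coupled to its Haar version to within $\epsilon$, except with probability $n^{-3}$. Now apply (14) and rescale $\epsilon$. $\square$

## A Proof of Lemma 4.1

Let $\delta_s(\Phi)$ be the supremum of $\big|\|\Phi u\|^2-1\big|$ over unit vectors $u$ with at most $s$ nonzero entries. Let $H$ be the normalized $m\times m$ Walsh–Hadamard matrix. We use two published results, in which $C_2$ is an absolute constant and $\delta,\eta\in(0,1)$.

- ([5, Theorem 4.1], following [20]; see also [8, Theorem 3.4].) Let $\Phi$ be obtained from $\sqrt2H$ by keeping each row independently with probability $1/2$. If $m\ge C_2s\delta^{-2}\max\{\log^4m,\log(1/\eta)\}$, then $\Pr(\delta_s(\Phi)\ge\delta)\le\eta$.
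- ([13, Theorem 3.1].) Let $D$ be a diagonal matrix of independent uniform signs, and let $u$ be a unit vector. If $\delta_s(\Phi)\le\delta/4$ and $s\ge C_2\log(4/\eta)$, then $\Pr\big(\big|\|\Phi Du\|^2-1\big|>\delta\big)\le\eta$.

Apply the first result with $\eta=1/(2m)$ and take a union bound over $s$. This gives a fixed $\Phi$ and a number $\kappa_0=O(\log^4m)$ such that $\delta_s(\Phi)\le\sqrt{\kappa_0s/m}$ whenever the right side is less than $1$.

Let $D_0$ be diagonal, with $+1$ on the kept rows and $-1$ on the others. Then $\Phi^{\mathsf T}\Phi-I=HD_0H$. The matrix $V=DHD_0HD$ is symmetric and orthogonal. (Products of this form were used by Ailon and Rauhut [3].) For a unit vector $u$, we have $\langle Vu,u\rangle=\|\Phi Du\|^2-1$.

The second result, with $s=\lfloor\delta^2m/(16\kappa_0)\rfloor$, now gives
$$\Pr\big(|\langle Vu,u\rangle|>\delta\big)\le8\exp\big(-\Omega(\delta^2m/\kappa_0)\big)$$
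for $\delta<1$. For $\delta\ge1$ the probability is zero. By polarization, $\langle Vu,v\rangle$ has sub-gaussian norm $O(\sqrt{\kappa_0/m})$ for all unit vectors $u$ and $v$.

Let $U$ be $V$ multiplied by an independent uniform sign. Then $\langle Uu,v\rangle$ is also centered, so $U$ is $O(\kappa_0)$-mixing. The fast Walsh–Hadamard transform applies $U$ in place in time $O(m\log m)$. $\square$
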